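\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\pc}{\overline{p_j}}
\newcommand{\pg}{\underline{p_j}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\hull}{\mathrm{hull}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Scheduling on Hybrid Platforms of Fixed Size:\\ Below the Factor 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization for non-preemptive tasks with precedence constraints on $m$ identical CPUs and $k\le m$ identical GPUs. Fagnon, Kacem, Lucarelli and Simon obtained the approximation ratio $3+2\sqrt2$, which has since been lowered to $4.147$. They also proved a conditional lower bound of $3$ when the platform is part of the input. We show that every fixed platform admits a ratio below $3$ by an absolute constant. For fixed $m$ and $\eps>0$, we give a deterministic polynomial-time algorithm with ratio $\min\{11/4,\,3-1/m\}+\eps$. The degree of the polynomial depends on $m$ and $\eps$. For a fixed number of processors of $Q$ types, the same method gives $Q+3/4+\eps$. In particular, it gives $7/4+\eps$ on any fixed number of identical processors.
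\end{abstract}

\section{Introduction}

A computing node usually contains both general-purpose processors (CPUs) and accelerators (GPUs), and a task may be much faster on either kind. A scheduler must therefore choose a processor type for every task, as well as a starting time.

We consider $m$ identical CPUs and $k$ identical GPUs, where $m\ge k\ge1$ by symmetry. The input is a set $V$ of $n$ tasks with a strict partial order $\prec$. If $i\prec j$, then $j$ cannot start before $i$ completes. Task $j$ runs without interruption on one processor, for time $\pc>0$ on a CPU or $\pg>0$ on a GPU. These two times are unrelated. The goal is to minimize the makespan, and the problem is denoted by $(Pm,Pk)\mid prec\mid C_{\max}$.

Fagnon, Kacem, Lucarelli and Simon~\cite{FKLS} gave a $(3+2\sqrt2)$-approximation. It chooses the types by rounding a linear program and then applies List Scheduling. Better roundings led to the ratios $5$~\cite{FLR} and $4.147$~\cite{Chen}. Two obstacles stand at $3$. First, the linear program has integrality gap at least $3-1/m$ on every platform~\cite{Chen}, and List Scheduling can lose this factor even when the types are prescribed~\cite{Jaffe}. Second, if the platform is part of the input, no constant ratio below $3$ is possible, assuming $P\ne NP$ and a hypothesis of Bazzi and Norouzi-Fard~\cite{BN,FKLS}.

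We prove that for every fixed $m$ and $\eps>0$ the ratio
\[
\min\{11/4,\ 3-1/m\}+\eps
\]
is achievable in polynomial time (Theorem~\ref{thm:main}). The order and the processing times are arbitrary. For $m\ge5$ and small $\eps$, this is below the integrality gap, and hence below all the guarantees of~\cite{FKLS,FLR,Chen}, whatever the value of $k$. For $m\le4$ it equals $3-1/m+\eps$, which brings nothing new when $m=k$. By the lower bound just quoted, a restriction on the platform is conditionally necessary. The exponent of our running time is a very large function of $m$ and $\eps$, so the algorithm is not meant for practical use.

The factor $3$ is the sum of three terms: the CPU load, the GPU load and the critical path. We gain by overlapping the first and the third. A dynamic program fixes the times of some tasks. It groups the others into blocks with short chains and reserves CPU time for each block. The reservations may be too fragmented to be used without preemption. We turn them into a non-preemptive schedule by lending whole CPUs to the blocks, which stretches time by a factor of at most $7/4$. The GPU load then adds $1$ to the ratio.

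\subsection*{Organization of the paper}
Section~\ref{sec:related} reviews earlier work and identifies the ideas that we borrow. Section~\ref{sec:algo} presents the algorithm, its analysis and its extension to $Q$ types. Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

On identical processors, Graham's List Scheduling has ratio $2-1/m$~\cite{Graham}. When $m$ is part of the input, the constant $2$ cannot be improved. Svensson~\cite{Svensson} proved this under a variant of the Unique Games Conjecture, and Jansen and Ohnesorge~\cite{JO} recently obtained NP-hardness. For fixed $m$ and unit tasks, approximation schemes with superpolynomial running time~\cite{LR,Garg,Li,DW} were followed by exact polynomial-time algorithms~\cite{OpenAI,Jansen}. Kulkarni et al.~\cite{KLTY} extended the approach of~\cite{LR} to arbitrary lengths when preemption is allowed.

For hybrid platforms, Kedad-Sidhoum, Monna and Trystram~\cite{KMT} introduced the allocation linear program and obtained the ratio $6$. The improvements mentioned above use the same relaxation. For $Q$ types, the successive ratios are $Q(Q+1)$~\cite{ALMT}, then $Q+1+2\sqrt{Q-1}$~\cite{FLR}, and then $1+\omega$ where $\omega\ge1$ and $\omega-\ln\omega=Q$~\cite{Chen}. Unlike ours, these algorithms remain polynomial when the platform is part of the input.

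The work closest to our allocation phase is the dynamic program of Jansen and Ohnesorge~\cite{JO}, which gives the ratio $2-1/m+\eps$ for moldable tasks on a fixed number of identical processors. They cut time at medians and remove sets of tasks with short chains, so that boundedly many tasks describe each subproblem. Our Lemma~\ref{lem:trim} is a variant of their Lemma~7. Their removed tasks are attached to single instants. Ours receive time windows with reserved capacity, which the scheduling phase then exploits. Reinserting tasks with short chains by an earliest-deadline rule goes back to Levey and Rothvoss~\cite{LR}. We also use the shifting technique~\cite{HM} and the chain argument of~\cite{Graham,Jaffe}.

\section{A $(2.75+\eps)$-approximation Algorithm for Fixed Platforms}\label{sec:algo}

\subsection{The Algorithm}

Fix $m$ and $0<\eps\le1/2$, and put $M=m+k$. Let $Z=\sum_j\min(\pc,\pg)$. The optimal makespan $C^*_{\max}$ lies between $Z/M$ and $Z$. If $m=1$, running the tasks one after another on their faster type gives the ratio $2$. We assume $m\ge2$ from now on.

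We round all processing times up to multiples of $\eps Z/(Mn)$ and take this quantity as the time unit. The optimum grows by at most $n$ units, which is at most $\eps C^*_{\max}$. It becomes an integer $T$ with $2\le T\le Mn/\eps+n$, attained with integer starting times. The algorithm tries every value of $T$ and keeps its best schedule. We analyze the correct value. Set
\[
\lambda=\lceil100m^2/\eps\rceil,\qquad\delta=1/\lambda,\qquad N=(4m+1)\lambda^{\lambda+5}.
\]

Once types are chosen, $p_j$ is the processing time of $j$. For a set $S$ of tasks, $W(S)$ and $W_G(S)$ are its CPU work and its GPU work, and $\CP(S)$ is the length of its longest chain. Two intervals \emph{overlap} if their intersection has positive length. One \emph{precedes} another if it ends no later than the other begins. A \emph{slot} is an interval $[t,t+1]$ with $t$ an integer.

A \emph{draft} chooses a type for every task and partitions $V$ into single \emph{pinned} tasks and non-empty \emph{blocks}. Each part has a closed \emph{window} in $[0,T]$ with integer endpoints. The window of a pinned task $j$ has length $p_j$. The window of a block may be a point. Each block $B$ has a \emph{reservation} $f_B\ge0$, a function that is constant on each slot, vanishes outside the window, and satisfies $\int f_B\le W(B)$. A \emph{gate} is a time interior to fewer than $m$ windows of pinned CPU tasks. We require the following.
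\begin{itemize}
\item[(D1)] If $i\prec j$ lie in different parts, the window of $i$ precedes that of $j$.
\item[(D2)] In each slot, the number of pinned CPU tasks plus $\sum_Bf_B$ is at most $m$.
\item[(D3)] If $W(B)>0$, the right end of the window of $B$ is a gate.
\end{itemize}
A draft does not limit the number of GPUs, but it pays for their work. Its cost is
\[
\cost=\frac{W_G(V)}k+\sum_B\Bigl(W(B)-\int f_B+N\cdot\CP(B)\Bigr).
\]
The allocation phase computes a draft of cost at most $(1+\eps)T$. The scheduling phase turns it into a schedule of length about $\frac74T+\cost$.

\subsection{The Allocation Phase}

The dynamic program uses $d=\lceil8m/\eps\rceil$, $D=(6d+7)^d$, and a constant $K$ fixed in Lemma~\ref{lem:exist}. A \emph{placed} task is a task with a type and an integer window of the corresponding length in $[0,T]$. For $E\subseteq V$, let
\[
\hull(E)=\{j:\ i\preceq j\preceq i'\text{ for some }i,i'\in E\}.
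\]

A \emph{state} $(J,E,w)$ consists of an interval $J\subseteq[0,T]$ with integer endpoints, a set $E$ of at most $9(K+M)$ placed tasks overlapping $J$, and an integer $0\le w\le mT$. Its \emph{undecided} tasks are $S=\hull(E)\setminus E$. The initial states $([0,T],\emptyset,w)$ are an exception and have $S=V$. The number $w$ records the CPU time that $S$ will use through pinned tasks and reservations. A state is \emph{final}, with value $0$, if $|J|=1$, $S=\emptyset$, $w=0$ and $E$ is an antichain.

A \emph{transition} from $(J,E,w)$ makes the following choices. It is discarded if any requirement fails.
\begin{enumerate}
\item Cut $J$ at integers into at least $2$ and at most $D$ intervals $J_a$. Extend $E$ to a set $E^*$ by placing some tasks of $S$ inside $J$; these become pinned. Choose states $(J_a,E_a,w_a)$, where $E_a$ consists of the tasks of $E^*$ overlapping $J_a$. Their undecided sets $S_a$ must be disjoint subsets of $S\setminus E^*$. Let $X=S\setminus(E^*\cup\bigcup_aS_a)$.

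\item Give the tasks of $S_a$ the provisional window $J_a$. If $i\prec j$ belong to $E^*\cup\bigcup_aS_a$ but to no common set $S_a\cup E_a$, the window of $i$ must precede that of $j$.

\item The \emph{positions} are the intervals $J_a$ and their endpoints, in left-to-right order. The \emph{range} $[\lo_j,\hi_j]$ of $j\in X$ consists of the positions that, taken as the window of $j$, respect all precedence constraints between $j$ and $E^*\cup\bigcup_aS_a$. It must be non-empty. Sort each class of tasks with equal range by non-increasing $\pg/\pc$. Choose a prefix of the class for the CPUs and give the rest to the GPUs.

\item Choose an integer \emph{quota} $0\le\omega_\pi\le dMT$ for each position $\pi$. A point may have a positive quota only if it is interior to fewer than $m$ CPU windows of $E^*$. We require
\begin{gather}
w_a+\omega_{J_a}+(\text{CPU time of $E_a$ inside $J_a$})\le m|J_a|\quad\text{for all }a,\label{eq:cap}\\
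w=W(E^*\setminus E)+\sum_a(w_a+\omega_{J_a}).\label{eq:w}
\end{gather}
\end{enumerate}
We then distribute $X$, visiting the positions from left to right. At $\pi$, we take unassigned CPU tasks with $\lo_j\le\pi$ by increasing $\hi_j$, with ties broken by a fixed topological order. We stop as soon as the work taken is at least $\omega_\pi$ or no such task is left. Every CPU task $j$ must be assigned by position $\hi_j$. Each GPU task $j$ then goes to the latest among $\lo_j$ and the positions of its CPU predecessors in $X$.

The tasks at position $\pi$, if any, form a block $B$ with window $\pi$. We prescribe $\int f_B=\min(\omega_\pi,W(B))$ if $\pi$ is one of the $J_a$, and $\int f_B=0$ otherwise. The transition pays the terms of the cost that belong to its blocks and to the GPU tasks of $X\cup(E^*\setminus E)$. The value of a non-final state is the minimum, over its transitions, of this payment plus the values of the new states. It is infinite if there is no transition.

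A state or a transition is specified by a constant number of tasks and polynomially bounded integers. The best initial state is therefore found in polynomial time, by increasing $|J|$.

\subsection{Analysis of the Allocation Phase}

\begin{lemma}\label{lem:sound}
An initial state of finite value yields a draft whose cost is this value.
\end{lemma}
\begin{proof}
If $i\prec j$ both belong to $X$, transitivity gives $\lo_i\le\lo_j$ and $\hi_i\le\hi_j$. Hence the distribution keeps every task in its range and never puts $i$ after $j$.

Let $i\prec j$ lie in different parts. No final state contains both. So some transition has both in $S\cup E$ but in no common $S_a\cup E_a$. There, their windows are ordered by Step~2, by the ranges, or by the previous paragraph. Later transitions only shrink provisional windows. This proves (D1).

The intervals of the chosen states form a laminar family that contains all slots. By \eqref{eq:cap}, \eqref{eq:w} and induction, each $J_a$ has room for the pinned CPU time inside it together with the prescribed reservations of the blocks whose windows it contains. We can thus construct the functions $f_B$ greedily, from the shortest window to the longest, and obtain (D2).

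If $W(B)>0$, the position of $B$ has a positive quota. If this position is a point, it is a gate by Step~4. Otherwise $\int f_B>0$, and we shorten the window so that it ends with the last slot where $f_B>0$. By (D2), its right end is then a gate.
\end{proof}

A \emph{routing} sends every unit of CPU work of every task of $X$ to a position in the range of that task.

\begin{lemma}\label{lem:edf}
If some routing sends at most $\omega_\pi$ units to each position $\pi$, then every CPU task $j\in X$ is assigned by position $\hi_j$.
\end{lemma}
\begin{proof}
Suppose that $j$ is not, and call a CPU task $i$ urgent if $\hi_i\le\hi_j$. Let $\pi_0<\hi_j$ be the last position after whose visit all urgent tasks with $\lo_i\le\pi_0$ are assigned. If there is none, put $\pi_0$ before all positions. Each position $\pi\in(\pi_0,\hi_j]$ takes at least $\omega_\pi$ units of urgent tasks. These tasks, and $j$ itself, have their ranges inside $(\pi_0,\hi_j]$. Their work exceeds the total quota there, so no such routing exists.
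\end{proof}

\begin{lemma}[after {\cite[Lemma~7]{JO}}]\label{lem:trim}
Let $P$ be a set of tasks with given types. There are an integer $y\ge0$, an upward closed subset $X$ of $P$, and a set $R\subseteq P\setminus X$ with $|R|\le K$, such that every task of $P\setminus X$ precedes or equals a task of $R$, and
\[
\CP(X)\le y\le\frac1K\sum_{j\in X\cup R}p_j.
\]
The same holds with the order reversed.
\end{lemma}
\begin{proof}
Let $b_j$ be the length of a longest chain of $P$ that starts with $j$. Put $R_t=\{j\in P:b_j-p_j\le t<b_j\}$, and let $y\ge0$ be the least integer with $|R_y|\le K$. Take $R=R_y$ and $X=\{j\in P:b_j\le y\}$. A longest chain starting at any $j\in P\setminus X$ meets $R$. Clearly $\CP(X)\le y$. Finally, $Ky\le\sum_{t=0}^{y-1}|R_t|\le\sum_{j\in X\cup R}p_j$.
\end{proof}

\begin{lemma}\label{lem:exist}
For a suitable $K$ depending only on $m$ and $\eps$, the dynamic program finds a draft of cost at most $(1+\eps)T$.
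\end{lemma}
\begin{proof}
Fix an optimal schedule $\sigma$ with integer starting times. Types and windows refer to $\sigma$ until stated otherwise. A \emph{$\sigma$-gate} is an integer interior to fewer than $m$ CPU windows of $\sigma$. The times $0$ and $T$ and the starting times of CPU tasks are $\sigma$-gates.

\emph{A tree of intervals.} Each node $v$ has an interval $J_v$, sets $E_v\subseteq H_v$ of tasks, and two sets $X_v^+,X_v^-$ of \emph{removed} tasks. The root has $J_v=[0,T]$ and $H_v=V$, and its other sets are empty. Slots are leaves. At any other node $v$, we mark the following times:
\begin{itemize}
\item the midpoint of $J_v$, rounded down;
\item a median of the window endpoints of $E_v$ interior to $J_v$, counted with multiplicity;
\item for each of $X_v^+$ and $X_v^-$ and each $i=1,\dots,d$, the first integer in $J_v$ by which a fraction $i/d$ of its CPU work is done.
\end{itemize}
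We cut $J_v$ at every mark. For each mark that is not a $\sigma$-gate, we also cut at the nearest $\sigma$-gate on either side, if it lies in $J_v$. This gives between $2$ and $6d+7$ children.

Let $v$ be a child of $u$, and let $P$ be the set of tasks of $H_u$ overlapping $J_v$. Let $E'$ consist of the tasks of $P$ that belong to $E_u$ or run in the first or last slot of $J_v$. Apply Lemma~\ref{lem:trim} to the tasks of $P$ that neither precede nor equal a task of $E'$, obtaining $X_v^+,R^+,y_v^+$. Apply its reverse to the tasks of $P\setminus X_v^+$ that neither follow nor equal a task of $E'\cup R^+$, obtaining $X_v^-,R^-,y_v^-$. Put
\[
E_v=E'\cup R^+\cup R^-,\qquad H_v=P\setminus(X_v^+\cup X_v^-).
\]
The construction has five properties.

(a) The tasks of $P\setminus E'$ lie inside $J_v$, so they occur in no other branch. In particular, $H_v$ is the set of tasks that overlap $J_v$ and are not removed at $v$ or above.

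(b) The set $X_v^+$ is upward closed in $P$ and $X_v^-$ is downward closed in $P$. By induction, $H_v$ therefore contains every task lying between two of its tasks. Each of its tasks lies between two tasks of $E_v$, so $H_v=\hull(E_v)$ except at the root.

(c) If $E_u$ has $\phi$ window endpoints interior to $J_u$, then $E_v$ has at most $\phi/2+4(K+M)$ interior to $J_v$. This count never exceeds $8(K+M)$. At most $M$ tasks cover $J_v$, so $|E_v|\le9(K+M)$.

(d) A task belongs to one of the sets $X_v^\pm$ or $R^\pm$ at most once in the whole tree. Hence $\sum_v(y_v^++y_v^-)\le MT/K$.

(e) If $X_v^+\cup X_v^-$ contains a CPU task, both ends of $J_v$ are $\sigma$-gates. Indeed, by induction, a node with an end that is not a $\sigma$-gate has no interior $\sigma$-gate. Every CPU task overlapping such a node runs in its first slot and is not removed there.

\emph{The transitions.} Choose a residue modulo $d$ such that the nodes with depth in this residue class remove CPU work at most $mT/d$. Select these nodes, the root and the leaves. A selected node $u$ gives the state $(J_u,E_u,W(H_u\setminus E_u))$. If $u$ is a leaf, this state is final. Otherwise, its transition leads to the states of the nearest selected descendants of $u$, of which there are at most $D$.

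Steps~1 and~2 are valid by (a)--(c) and the feasibility of $\sigma$. The set $X$ is the union of the sets $X_v^\pm$ over the proper descendants $v$ of $u$, down to and including the nearest selected ones. Let $Y$ be the sum of their numbers $y_v^\pm$. Then $\CP(X)\le Y$. We set $\omega_{J_a}$ to the CPU time of $X$ inside $J_a$ in $\sigma$, which gives \eqref{eq:cap} and \eqref{eq:w}.

Consider $j\in X_v^+$. A successor of $j$ in $E^*\cup\bigcup_aS_a$ cannot overlap $J_v$: it would belong to $H_v$ by (a), contrary to (b). Its provisional window therefore follows $J_v$. So the range of $j$ contains all positions from the first cut at or after the start of $j$ up to the right end of $J_v$. The symmetric statement holds for $X_v^-$.

\emph{A routing.} If $v$ is selected, send all CPU work of $X_v^+$ to the right end of $J_v$. Otherwise, list the units of this work in the order of their execution in $\sigma$. Each child of $v$ contains at most $\Delta=\lfloor W(X_v^+)/d\rfloor+m$ of them. Send the $i$th unit to the interval $J_a$ in which the $(i+\Delta)$th is executed. This interval lies in a later child of $v$, so it is in the required range. Send the remaining units, at most $\Delta$ of them, to the right end of $J_v$. Treat $X_v^-$ symmetrically.

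Each $J_a$ receives at most its quota. By (e), only points that are $\sigma$-gates receive anything, and every CPU task has such a point in its range. Leaves remove nothing, and $y_v^\pm\ge1$ whenever $X_v^\pm\ne\emptyset$. Hence, over all transitions, the points receive at most $2mT/d+m\sum_v(y_v^++y_v^-)$ units.

\emph{The types.} It remains to make the CPU tasks of each class a prefix. If the range of a class contains no point that is a $\sigma$-gate, then all its tasks are on GPUs and we change nothing. In any other class, put the tasks with $\pg/\pc>d$ on CPUs and those with $\pg/\pc<1/d$ on GPUs. Among the remaining tasks, put on CPUs the shortest prefix whose CPU work is at least the CPU work of these tasks in $\sigma$. Because of the sorting, the GPU work of these remaining tasks does not increase.

No processing time grows by a factor above $d$, so now $\CP(X)\le dY$. Over all transitions, the GPU work grows by at most $mT/d$. The CPU work of a class grows by at most $dY$ plus $1/d$ times its GPU work in $\sigma$. Since the tasks of a class share their range, we can reuse its old destinations and send any surplus to a $\sigma$-gate in that range. We set the quota of each point to what it receives. By Lemma~\ref{lem:edf}, the transition is valid.

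\emph{The cost.} A transition has at most $(2D+1)^2$ classes and $2D+1$ blocks. The CPU work of a block exceeds its quota by at most $dY$. With $\Gamma=m+(2D+1)^2d+(2D+1)(N+1)d$, the total cost is therefore at most
\[
T+\frac{4mT}d+\Gamma\sum_v(y_v^++y_v^-).
\]
By (d), this is at most $(1+\eps)T$ for $K=\lceil4m\Gamma/\eps\rceil$.
\end{proof}

\subsection{The Scheduling Phase}

We first fit the draft into a hierarchy of cells with well separated lengths. A small amount of work does not fit and is \emph{set aside}, to be inserted at the end. We then schedule the hierarchy recursively.

\paragraph{Cells.} Choose a residue $i_0$ modulo $\lambda$. We use nested grids with \emph{task cells} of length $\lambda^i$ for $i\equiv i_0$ and \emph{block cells} of length $\lambda^i$ for $i\equiv i_0+4$. The two kinds alternate along the hierarchy. The \emph{leaves} have the largest such length below $1$. The top cells have the smallest task-cell length that is at least $\lambda T$. All grids are shifted by a common multiple of the leaf length and clipped to $[0,T]$.

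\paragraph{Pinned tasks.} A pinned task $j$ is kept if, for some $i\equiv i_0$, we have $\lambda^{i-\lambda+5}\le p_j\le\lambda^{i-1}$ and its window lies in one cell of length $\lambda^i$. This cell is its \emph{home}. Its \emph{span} is the union of the closed children of its home that lie in the interior of its window. These children have length at most $\delta p_j$, so the span has length at least $(1-2\delta)p_j$. Any other pinned task is set aside at the midpoint of its window.

\paragraph{Blocks.} For a block $B$, let $\ell_B$ be the least number $\lambda^i\ge\lambda^5\CP(B)$ with $i\equiv i_0+4$, and put $z=\delta^3\ell_B$. Following a topological order, repeatedly cut off a shortest segment with CPU work at least $z$, as long as the total work cut off remains at most $\int f_B$. We call these segments \emph{batches}. Each has CPU work in $[z,2z]$. The rest of $B$ is set aside at the right end of its window.

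Suppose that a batch occupies the interval $(w,w')$ of the cumulative CPU work of $B$. It draws a time $\tau$, independently of the other batches, so that $\int_0^\tau f_B$ is uniform in $(w,w')$. If $\tau$ lies in a closed cell of length $\ell_B$ interior to the window of $B$, this cell is the home of the batch. Otherwise the batch is set aside at $\tau$.

For an unclipped block cell $C$, let $Y_C$ be the CPU work of the batches whose home is $C$ or lies inside $C$. If $Y_C>\mathbb E Y_C+2\delta|C|$, the batches with home $C$ are set aside at their drawn times. Otherwise they are kept and form the \emph{pool} of $C$, and the span of each of their tasks is $C$. The span of a task set aside is the leaf containing its time, with ties broken consistently.

\paragraph{Loads.} For a cell $C$, let $c(C)$ be $m$ minus the number of kept pinned CPU tasks whose span contains $C$. Let $r(C)$ be $1-2\delta$ times the CPU work of the kept pinned tasks whose home is $C$ or lies inside $C$. Define $x(C)$ in the same way for the tasks in pools.

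\begin{lemma}\label{lem:nest}
The choices above can be made in deterministic polynomial time so that the following hold.
\begin{enumerate}
\item[(i)] If $i\prec j$, then the span of $i$ precedes that of $j$, or both tasks are in one pool, or both are set aside in one leaf.
\item[(ii)] Every cell has $r(C)+x(C)\le c(C)|C|$. A leaf in which a CPU task is set aside has $c(C)\ge1$.
\item[(iii)] A non-empty pool $\Pi$ of a cell with children of length $g$ has $\CP(\Pi)\le\delta g$ and $W(\Pi)\ge g/\delta$.
\item[(iv)] Let $\Lambda$ be the sum over the leaves of $W+\CP$ of the tasks set aside there. Then $\Lambda+W_G(V)/k\le\cost+16m^2\delta(T+\cost)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The span of a kept task is interior to its window, and any other task is set aside at a time in its window. With (D1), this gives (i) for different parts. Within a block, the drawn times follow the topological order, and the batches in one cell of length $\ell_B$ are all kept or all set aside. This gives the rest of (i).

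Different blocks contributing to one pool have overlapping windows, so their tasks are incomparable. Since $g=\delta^4\ell_B$, we obtain (iii).

A CPU task is set aside at a time interior to its own pinned window, at a time where some $f_B$ is positive, or at the right end of a block window. By (D2) and (D3), fewer than $m$ spans of kept pinned CPU tasks contain this time. This is the second claim of (ii).

If $C$ has a non-empty pool, then $c(C)\ge1$, since a reservation is positive in $C$. Moreover $\mathbb EY_C\le\int_C\sum_Bf_B$. Integrating (D2) over $C$ gives
\[
r(C)+x(C)\le(1-2\delta)(c(C)+2\delta)|C|\le c(C)|C|.
\]
A leaf has no load. For any other cell, sum the inequalities of its children and use that each kept pinned task has a span of length at least $(1-2\delta)p_j$. This proves (ii).

For (iv), we bound $W+\CP$ separately for three sources. First, under a uniform residue and shift, a pinned task has a forbidden length with probability at most $6\delta$, and otherwise it crosses its grid with probability at most $\delta$. The pinned tasks have total length at most $m(T+\cost)$. Trying all the polynomially many residues and shifts makes their contribution at most $14m\delta(T+\cost)$.

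Second, the batches of $B$ that get no home draw times within $\ell_B$ of an end of the window. Their CPU work is at most $2m\ell_B+4z$. The rest of $B$ has CPU work at most $W(B)-\int f_B+2z$. As $\CP(B)\le z$, together they contribute at most
\[
W(B)-\int f_B+(4m+1)\ell_B\le W(B)-\int f_B+N\cdot\CP(B).
\]

Third, let $Y^0_C$ be the CPU work of the batches with home exactly $C$. The work set aside because some $Y_C$ is too large is at most
\[
\Psi=\sum_CY_C^0\,\frac{(Y_C-\mathbb EY_C)^2}{(2\delta|C|)^2}.
\]
The variable $Y_C$ has mean at most $m|C|$ and is a sum of independent terms in $[0,2\delta^3|C|]$. Conditioned on a given batch having home $C$, the numerator has expectation at most $(2m\delta^3+4\delta^6)|C|^2\le4m\delta^3|C|^2$. The batches have CPU work at most $mT$, so $\mathbb E\Psi\le m^2\delta T$. Now $\Psi$ is a cubic polynomial in the indicators of the leaves drawn by the batches. The method of conditional expectations therefore finds an outcome with $\Psi\le m^2\delta T$ in polynomial time. These batches contribute at most $2\Psi$, and (iv) follows.
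\end{proof}

\paragraph{Runs.} Put $\zeta=10m^2\delta$. Let $\eta=1-1/m$ if $m\le4$, and $\eta=1-1/(2m)$ if $m\ge5$. Until Theorem~\ref{thm:main}, we allow unlimited GPUs and use \emph{shortened} times: $(1-\zeta)p_j$ on a CPU and $(1-\zeta)\eta p_j$ on a GPU. The symbols $W$, $r$ and $x$ keep their meaning.

A \emph{run} of a cell $C$ on $\mu$ CPUs schedules the kept tasks whose home is $C$ or lies inside $C$. It contains runs of the children of $C$, one after another from left to right. A run of a leaf is a period in which its $\mu$ CPUs stay idle. Any run can be padded with idle time. All runs that we use have duration between $\eta|C|$ and $2m|C|$, and they have $\mu\ge1$ whenever $c(C)\ge1$.

\paragraph{Running a task cell.} Visit the children $C'$ in order. Start the tasks with home $C$ whose span begins with $C'$, waiting for a free CPU when necessary. In the \emph{waiting variant}, then wait until at least one CPU is free. If $b=b(C')$ CPUs are now busy with tasks whose home is $C$, run $C'$ on the other $\mu-b$ CPUs. If $b\ge1$, pad this run to a duration of at least $|C'|$. Let $t(C')$ be its duration.

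Every task with home $C$ completes by the end of the run of the last child in its span. Indeed, the span has length at least $(1-\zeta)p_j$. Each child lasts at least $\eta|C'|$, and at least $|C'|$ if it begins while such a CPU task is running. In particular, if $\mu\ge c(C)$ and we do not use the waiting variant, then no waiting occurs and $\mu-b\ge c(C')$.

Let $t_0$ be the total waiting time, during which all $\mu$ CPUs are busy. We have
\begin{equation}\label{eq:hold}
\mu t_0+\sum_{C'}b(C')\,t(C')\le r(C)-\sum_{C'}r(C').
\end{equation}
To see this, note that a CPU task is counted on the left for at most its shortened time plus the duration of one child. This is at most $(1-\zeta+2m\delta)p_j\le(1-2\delta)p_j$.

\paragraph{Running a block cell.} If the pool is empty, we concatenate runs of the children on $\mu$ CPUs. Otherwise, we may run a child on $\nu\le\mu$ CPUs for a time $t$ and lend the other CPUs to the pool. This \emph{option} provides the \emph{service} $(\mu-\nu)t$. We may also add a final pause of length $t_0$, which provides the service $\mu t_0$. A \emph{fractional run} consists of a pause and, for each child, a probability distribution on finitely many options. Its duration and its service are the expected totals.

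\begin{lemma}\label{lem:pool}
Let $C$ have a non-empty pool $\Pi$. A fractional run with service at least $(1-2\delta)W(\Pi)$ can be turned in polynomial time into a run of $C$ that lasts no longer.
\end{lemma}
\begin{proof}
Let $g$ be the length of the children. Minimize the duration over the given options, subject to the required service. This linear program has one constraint per child and one more. In a basic optimal solution, at most one child uses several options. Give it the shortest of them. The duration does not increase, and the service drops by at most $2m^2g$.

During each child's run and during the pause, apply List Scheduling to the pool on the lent CPUs and on the GPUs. Start no task in the last $\delta g$ time units of such a period. By Lemma~\ref{lem:nest}(iii), every started task completes within its period.

Suppose that the pool is unfinished at the end. Whenever a lent CPU is idle before the last $\delta g$ units of a period, all minimal unfinished tasks of the pool are running, so its longest remaining chain shrinks at rate $1$. Each lent CPU is thus idle for at most $2\delta g$ per period. A child lasts at least $g/2$, and $g\le\delta W(\Pi)$. The CPU work done on the pool is therefore at least
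\[
(1-4\delta)\bigl((1-2\delta)W(\Pi)-2m^2g\bigr)-mg\ge(1-9m^2\delta)W(\Pi).
\]
This exceeds its shortened CPU work $(1-\zeta)W(\Pi)$, a contradiction.
\end{proof}

\subsection{Analysis of the Scheduling Phase}

We give three strategies for running a cell. The first works on any positive number of CPUs and saves time on the pools. The second saves time on the pinned tasks. The third combines them. We write $\ell,r,x,c$ for $|C|,r(C),x(C),c(C)$. Each strategy is defined by induction on the cell, the case of a leaf being trivial, and each run is padded to the stated duration. All stated durations are linear in $(\ell,r,x)$, which settles block cells with an empty pool.

Put $\kappa=\eta/m$ and $h_\mu=\sum_{i=0}^{\mu-1}(1+\kappa)^i$. Since $1+\kappa i\le(1+\kappa)^i\le1+2\kappa i$ when $\kappa i\le1$, we have for $1\le\mu\le m$
\begin{equation}\label{eq:h}
1+\kappa(\mu-1)/2\ \le\ h_\mu/\mu\ \le\ 1+\kappa(\mu-1).
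\end{equation}

\begin{lemma}\label{lem:F}
For $1\le\mu\le m$, every cell has a run on $\mu$ CPUs of duration
\[
F_\mu=\eta\ell+\frac r\mu+\frac x{h_\mu}.
\]
A cell with a non-empty pool $\Pi$ also has a fractional run of this duration with service at least $(1-2\delta)W(\Pi)$.
\end{lemma}
\begin{proof}
We first show that for $\mu\ge2$ and $r+x\le m\ell$,
\begin{equation}\label{eq:F}
(\mu-1)F_{\mu-1}\le\mu F_\mu\qquad\text{and}\qquad(1-1/h_\mu)F_{\mu-1}\le F_\mu.
\end{equation}
From $h_\mu=1+(1+\kappa)h_{\mu-1}$ and $h_{\mu-1}\ge\mu-1$ we get $h_\mu/\mu\le(1+\kappa)h_{\mu-1}/(\mu-1)$. Hence $\mu/h_\mu\ge(\mu-1)/h_{\mu-1}-\kappa$. The first inequality follows because $\kappa x\le\eta\ell$. By linearity, it suffices to check the second at $(r,x)=(0,0)$, $(0,m\ell)$ and $(m\ell,0)$. It is clear at the first point. It is an equality at the second, by the recurrence for $h_\mu$. At the third, it is equivalent to the upper bound in \eqref{eq:h}.

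In a task cell, use the waiting variant. Each child satisfies $(\mu-b)t(C')\le\mu F_\mu(C')$. This follows from \eqref{eq:F} if $t(C')=F_{\mu-b}(C')$, and from $\mu-1\le\mu\eta$ if $b\ge1$ and $t(C')=|C'|$. Summing over the children and adding \eqref{eq:hold} gives the bound.

In a block cell, let $\xi=(1-2\delta)W(\Pi)>0$. We construct the fractional run by induction on $\mu$. Giving every child all $\mu$ CPUs takes time $F_\mu-\xi/h_\mu$ and provides no service. If $\mu=1$, add a pause of length $\xi$. If $\mu\ge2$, take the fractional run on $\mu-1$ CPUs and lend one more CPU throughout. It has duration $t=F_{\mu-1}$ and service at least $\xi+t$. By \eqref{eq:F}, $t\le F_\mu+t/h_\mu$. Mix it, with weight $\xi/(\xi+t)$, with the solution that provides no service. The mixture has service at least $\xi$ and duration at most $F_\mu$. Lengthen its pause if necessary and apply Lemma~\ref{lem:pool}.
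\end{proof}

In the next three lemmas we assume $m\ge5$ and put
\[
e=\frac1{2m},\qquad\eta=1-e,\qquad\alpha=\frac1{1+\eta},\qquad s=\frac34+e.
\]

\begin{lemma}\label{lem:A}
For $c\le\mu\le m$, every cell has a run on $\mu$ CPUs of duration $A_\mu=\eta\ell+(\alpha r+x)/\mu$, where $A_0=\eta\ell$.
\end{lemma}
\begin{proof}
If $\mu=0$, then $r=x=0$, and we simply run the children in order. Let $\mu\ge1$. In a block cell, give every child $\mu$ CPUs, provide all the service in the pause, and apply Lemma~\ref{lem:pool}.

In a task cell, we do not use the waiting variant. We claim that $(\mu-\alpha b)t(C')\le\mu A_\mu(C')$. Let $g=|C'|$. If $b\ge1$ and $t(C')=g$, the claim holds because $\mu(1-\eta)\le1/2\le\alpha$. Otherwise $t(C')=\eta g+z$, where $(\mu-b)z=\alpha r(C')+x(C')$ and $z\le g$ by Lemma~\ref{lem:nest}(ii). Since $1-\alpha=\alpha\eta$,
\[
(\mu-\alpha b)(\eta g+z)=\mu A_\mu(C')+b\alpha\eta(z-g)\le\mu A_\mu(C').
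\]
Sum over the children and add $\alpha$ times \eqref{eq:hold}.
\end{proof}

Define
\[
P_\mu=m-s(m-\mu),\qquad U=m\eta\ell+s(r+x).
\]
We aim at the duration $U/P_\mu$. Intuitively, one unit of time costs $m$ and one unit of CPU work earns $s$. So $P_\mu$ is the net cost of time while $m-\mu$ CPUs work for the ancestors of the cell.

\begin{lemma}\label{lem:num}
Let $1\le\mu\le m$ and $r+x\le\mu\ell$. Then $P_\mu A_\mu\le U$, or $P_\nu F_\nu\le U$ for some $1\le\nu\le\mu$.
\end{lemma}
\begin{proof}
Scale to $\ell=1$ and put $u=r+x$. For given $\nu$ and $\gamma$, the inequality
\begin{equation}\label{eq:lin}
P_\nu(\eta+\gamma u/\nu)\le m\eta+su
\end{equation}
is linear in $u$ and holds at $u=0$. It thus suffices to check it at one value $u\ge\mu$.

\emph{Case 1: $r\ge u/2$.} Then $\alpha r+x\le(1+\alpha)u/2\le su$, so $A_\mu\le\eta+su/\mu$. For $\nu=u=\mu$ and $\gamma=s$, the right side of \eqref{eq:lin} exceeds the left by $s(m-\mu)(\eta+s-1)\ge0$.

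\emph{Case 2: $\mu\le2m/3$.} We have $F_\mu\le\eta+u/\mu$. For $\nu=u=\mu$ and $\gamma=1$, inequality \eqref{eq:lin} reads $(1-s)m\le s\eta(m-\mu)$. It holds because $3(1-s)\le s\eta$.

\emph{Case 3: $r<u/2$ and $\mu>2m/3$.} Take $\nu=\lfloor2m/3\rfloor$ and $\theta=\nu/m$, so that $\frac23(1-2e)\le\theta\le\frac23$. By \eqref{eq:h} and $e\le1/10$,
\[
\frac{h_\nu}\nu\ge1+\frac{(1-e)(1-5e)}3\ge\frac43-2e\ge\Bigl(\frac79+\frac{4e}3\Bigr)^{-1}.
\]
As $r<u/2$ and $\nu\le h_\nu$, we get $r+x\nu/h_\nu\le(1+\nu/h_\nu)u/2$. Hence $F_\nu\le\eta+\gamma u/\nu$ with $\gamma=\frac89+\frac{2e}3$. At $u=m$, inequality \eqref{eq:lin} is equivalent to
\[
\gamma\Bigl(1+\frac{1-s}{s\theta}\Bigr)\le1+\eta(1-\theta).
\]
Here
\[
\frac{1-s}{s\theta}\le\frac{1-4e}{2(1+4e/3)(1-2e)}\le\frac{1-3e}2.
\]
So the left side is at most $(\frac43+e)(1-e)\le1+\eta/3$, which is at most the right side.
\end{proof}

\begin{lemma}\label{lem:U}
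For $c\le\mu\le m$, every cell has a run on $\mu$ CPUs of duration $U/P_\mu$.
\end{lemma}
\begin{proof}
In a task cell, we do not use the waiting variant. Each child satisfies
\[
(P_\mu-sb)\,t(C')=P_{\mu-b}\,t(C')\le U(C').
\]
This holds by induction or, if $b\ge1$ and $t(C')=|C'|$, because $m-s\le m\eta$. Sum over the children and add $s$ times \eqref{eq:hold}.

In a block cell, let $\xi=(1-2\delta)W(\Pi)>0$. Then $\mu\ge c\ge1$, and Lemma~\ref{lem:num} applies. If $P_\mu A_\mu\le U$, use Lemma~\ref{lem:A}. Otherwise, choose $\nu\le\mu$ with $P_\nu F_\nu\le U$ and consider two fractional runs.

The first gives every child $\mu$ CPUs. By induction its duration $t'$ satisfies $P_\mu t'=U-s\xi$, and it provides no service. The second is the fractional run of Lemma~\ref{lem:F} on $\nu$ CPUs, with $\mu-\nu$ more CPUs lent throughout. Its duration is $t''=F_\nu$ and its service is at least $\xi''=\xi+(\mu-\nu)t''$. Moreover,
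\[
P_\mu t''=P_\nu t''+s(\mu-\nu)t''\le U-s\xi+s\xi''.
\]
Give the second the weight $\xi/\xi''$ and the first the remaining weight. The mixture has service at least $\xi$ and duration at most $U/P_\mu$. Lemma~\ref{lem:pool} completes the proof.
\end{proof}

The durations in Lemmas~\ref{lem:F}, \ref{lem:A} and~\ref{lem:U} lie in $[\eta\ell,2m\ell]$, as required of all runs. For the last one, this uses $P_\mu\ge\mu$ and, when $\mu=0$, the facts $r=x=0$ and $1-s\ge3/20$. Each cell has $O(m)$ such runs, so all of them are computed bottom-up in polynomial time. We can now prove the main result.

\begin{theorem}\label{thm:main}
For every fixed $m\ge k\ge1$ and every fixed $\eps>0$, the problem $(Pm,Pk)\mid prec\mid C_{\max}$ has a deterministic polynomial-time approximation algorithm with ratio
\[
\min\Bigl\{\frac{11}4,\ 3-\frac1m\Bigr\}+\eps.
\]
\end{theorem}
\begin{proof}
Let $\beta=\min\{7/4,\,2-1/m\}$. Compute a draft with $\cost\le(1+\eps)T$ by Lemmas~\ref{lem:sound} and~\ref{lem:exist}, and apply Lemma~\ref{lem:nest}. Run the top cells in order on $m$ CPUs. For $m\le4$, use Lemma~\ref{lem:F}, which gives $F_m\le(\eta+1)\ell$. For $m\ge5$, use Lemma~\ref{lem:U}, which gives $U/P_m\le(\eta+s)\ell=7\ell/4$. The total duration is at most $\beta T$. Runs respect the order of the spans and the order inside each pool. By Lemma~\ref{lem:nest}(i), they respect all precedence constraints between kept tasks. Now stretch time by the factor $1/(1-\zeta)$.

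Next, insert the tasks set aside in each leaf at the midpoint of the run of that leaf. By Lemma~\ref{lem:nest}(ii), a CPU is idle there if they need one. List Scheduling on this CPU and on unlimited GPUs executes them in time at most $W+\CP$. Delay all other tasks that have not yet started by this amount. By Lemma~\ref{lem:nest}(i), all precedence constraints hold. We obtain a schedule of $V$ on $m$ CPUs and unlimited GPUs, of length
\[
L\le\frac{\beta T}{1-\zeta}+\Lambda.
\]
In it, each CPU task has its true length and each GPU task has length at least $\eta p_j\ge(1-1/k)p_j$.

Finally, add a precedence constraint between consecutive tasks on each CPU and restore the true lengths. Start every CPU task as soon as it is ready, and apply List Scheduling on the $k$ GPUs. Build a chain $\mathcal C$ backwards from a task that completes last, each time taking a predecessor that completes last. Whenever no task of $\mathcal C$ runs, a GPU task of $\mathcal C$ is waiting, so all $k$ GPUs execute tasks outside $\mathcal C$. Hence
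\[
C_{\max}\le W(\mathcal C)+W_G(\mathcal C)+\frac{W_G(V)-W_G(\mathcal C)}k\le L+\frac{W_G(V)}k.
\]
The second inequality holds because the tasks of $\mathcal C$ run one after another in the schedule of length $L$. By Lemma~\ref{lem:nest}(iv) and the choice of $\delta$,
\[
C_{\max}\le\frac{\beta T}{1-\zeta}+(1+\eps)T+48m^2\delta T\le(\beta+1+2\eps)T.
\]
Since $T\le(1+\eps)C^*_{\max}$, dividing $\eps$ by a constant proves the theorem.
\end{proof}

The proof uses the GPUs only through their total load and the final List Scheduling step. It therefore extends to other numbers of types.

\begin{corollary}
Fix $\eps>0$ and a platform with $Q\ge1$ types of processors, with $m_t$ identical processors of type $t$. Let $m=\max_tm_t$. For arbitrary processing times $p_{jt}>0$ and precedence constraints, the non-preemptive makespan can be approximated in deterministic polynomial time within $Q+\min\{3/4,\,1-1/m\}+\eps$. In particular, $Pm\mid prec\mid C_{\max}$ has a $(7/4+\eps)$-approximation for every fixed $m$.
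\end{corollary}
\begin{proof}
Put $M=\sum_tm_t$. If $m=1$, the sequential schedule on fastest types has ratio $Q$. Otherwise, call a largest type CPU and all other types GPU. In the cost, replace $W_G(V)/k$ by the sum of $p_j/m_t$ over the tasks $j$ assigned to a GPU type $t$. This sum is at most $(Q-1)T$ in $\sigma$. Placed tasks may have any type.

Let $c_j$ be the minimum of $p_{jt}/m_t$ over the GPU types, with $c_j=\infty$ if $Q=1$. A task of $X$ that is not given to the CPUs uses a type attaining $c_j$. In Step~3 and in the proof of Lemma~\ref{lem:exist}, use $c_j/\pc$ in place of $\pg/\pc$. The change of types then multiplies a processing time by at most $md$. It adds at most $mT/d$ to the GPU cost, and at most $(Q-1)T/d$ plus one task per class to the CPU work. With larger constants $d$ and $K$, we obtain a draft of cost at most $(Q-1+\eps)T$.

The scheduling phase is unchanged, with $\lambda$ multiplied by $Q$. In the final chain argument, a task of GPU type $t$ has the coefficient $1-1/m_t\le\eta$. The makespan is thus at most $(\beta+Q-1+2\eps)T$, and we rescale $\eps$.
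\end{proof}

\section{Conclusion}\label{sec:conclusion}

On every fixed hybrid platform, the makespan can be approximated within $11/4+\eps$ in polynomial time. The conditional lower bound of $3$ in~\cite{FKLS} therefore depends on letting the platform grow with the input: the best ratios for fixed platforms do not tend to $3$. We do not claim that $11/4$ is optimal. Our analysis pays for the GPU load in full, and overlapping part of it with the rest of the schedule might lower the ratio. It also remains open whether a constant below $3$ can be reached for all $m$ in time $f(m)\,n^{O(1)}$.

\end{document}
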